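\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short proof of the structure theorem for shape functions
on compact submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M\subset\R^d$ be a compact $C^{k+1}$-submanifold, $k\ge1$, with or
without boundary. Sturm's structure theorem says that a shape derivative at
$M$ which exists and is linear and continuous on compactly supported
$C^k$-vector fields is a continuous functional of the normal part of the
field along $M$ and its conormal component along $\partial M$. We give a
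short, self-contained proof by expanding the field in a local orthonormal
frame. The proof uses no invariance theorem of Nagumo type, no global
splitting of vector fields and no quotient spaces.
\end{abstract}

\section{Introduction}

The Hadamard--Zol\'esio structure theorem \cite{DZ92,DZ11} identifies the
part of a deformation to which a shape function $J$ responds at first order.
If $\Omega\subset\R^d$ is a bounded open set of class $C^{k+1}$ with outer
normal $\nu$, and the shape derivative $dJ(\Omega)$ is linear and continuous
on $C^k$-vector fields, then
\begin{equation}\label{eq:classical}
 dJ(\Omega)(X)=g(X|_{\partial\Omega}\cdot\nu)
\end{equation}
for a continuous linear functional $g$ on $C^k(\partial\Omega)$.

Fremiot and Soko{\l}owski \cite{FS} treated planar domains with a crack,
where each tip of the crack contributes a tangential term. Laurain
\cite{Laurain} dealt with cracks of codimension one in $\R^d$, and Lamboley
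and Pierre \cite{LP} found a version of \eqref{eq:classical} for sets of
finite perimeter. For a compact $C^{k+1}$-submanifold $M$ of any codimension,
Sturm \cite[Theorem~5.5]{Sturm} obtained
\begin{equation}\label{eq:intro}
 dJ(M)(X)=h(X^\bot)+g(X|_{\partial M}\cdot\nu).
\end{equation}
Here $X^\bot$ is the part of $X|_M$ normal to $M$, and $\nu$ is now the
outward unit conormal along $\partial M$.

The usual proof of \eqref{eq:classical}, summarised in
\cite[Section~2]{LP}, has two steps. One shows that the flow of every
tangential field preserves the set, as in Nagumo's theorem \cite{Nagumo}.
One then factors the derivative through a quotient space, which is identified
by means of an extension operator. Sturm's proof of \eqref{eq:intro}, the
only one known to us, develops this scheme. It combines a Nagumo theorem for
submanifolds, a global splitting of vector fields into three parts, two
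successive quotients, and continuous extension operators from $\partial M$ to
$M$ and from $M$ to $\R^d$, whose existence is taken as known.

In this paper we prove \eqref{eq:intro} more directly. Since $dJ(M)$ is
linear, there is no need to understand the flow of a general tangential
field. It is enough to look at fields $a\,n_j$, where $a$ is a scalar
function supported in one chart and $n_1,\dots,n_d$ is the Gram--Schmidt
frame of that chart. The last $d-j$ coordinates are constant along
\emph{all} trajectories of such a field, on $M$ or not, so the invariance we
need can be read off. The same frame displays $X\cdot\nu$ and $X^\bot$ as
coefficients of $X$, so no splitting has to be constructed, and $h$ and $g$
can simply be written down. We take for granted only partitions of unity and
the Picard--Lindel\"of theorem.

The theorem is Sturm's and the tools are classical; our contribution is the
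shorter route. Adapted orthonormal frames are standard in Riemannian geometry
\cite[Chapter~2]{Lee}. The reflection in Lemma~\ref{lem:ext} goes back to
Lichtenstein \cite{Lich} and Hestenes \cite{Hest}. Trajectories are also
examined in charts in \cite[Proposition~3.4]{Sturm}, and evaluating the
derivative on an extended function times an extended normal is part of the
usual proof of \eqref{eq:classical}.

Section~\ref{sec:pre} fixes the notation and the hypothesis on $J$.

Section~\ref{sec:flows} introduces the frame and three kinds of fields that
do not move $M$.

Section~\ref{sec:main} contains the structure theorem and its proof.

Section~\ref{sec:appl} recovers the formula for cracked sets and shows by an
example that differentiability in smooth directions alone would not suffice.

\section{Preliminaries}\label{sec:pre}

\subsection{Submanifolds with boundary}

Throughout, $k\ge1$ and $1\le m\le d$ are integers and $D\subset\R^d$ is
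open. Put
\[
 H:=\R^{m-1}\times[0,\infty)\times\{0\}^{d-m},\qquad
 \partial H:=\R^{m-1}\times\{0\}^{d-m+1}.
\]
A set $M\subset D$ is an $m$-dimensional {\bf $C^{k+1}$-submanifold} with
(possibly empty) boundary $\partial M$ if it is covered by {\bf charts}
$(U,\varphi)$. By this we mean that $U\subset D$ is open and $\varphi$ is a
$C^{k+1}$-diffeomorphism from $U$ onto an open subset of $\R^d$ with
\begin{equation}\label{eq:chart}
 U\cap M=\varphi^{-1}(H),\qquad U\cap\partial M=\varphi^{-1}(\partial H).
\end{equation}
Let $\tau_1,\dots,\tau_d\in C^k(U,\R^d)$ be the columns of the inverse
Jacobian $(\partial\varphi)^{-1}$. The first $m$ of them span $T_pM$ at
$p\in U\cap M$, and the first $m-1$ span $T_p(\partial M)$ at
$p\in U\cap\partial M$. The {\bf outward unit conormal} $\nu(p)$ is the unit
vector in $T_pM$ that is orthogonal to $T_p(\partial M)$ and satisfies
$\nu\cdot\tau_m<0$. For a vector field $X$ and $p\in M$, we write $X^\bot(p)$
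for the orthogonal projection of $X(p)$ onto $(T_pM)^\bot$.

If $S$ is relatively open in $M$ or in $\partial M$, then $C^k(S)$ consists
of the functions on $S$ that have continuous derivatives up to order $k$ in
every chart, one-sided at the boundary. It carries the topology of locally
uniform convergence of these derivatives. No extendability to $\R^d$ is
presupposed.

\subsection{Eulerian semi-derivative}

We extend compactly supported functions by zero. A field
$X\in C^k_c(D,\R^d)$ is then globally Lipschitz and has a flow
$(\Phi_t)_{t\in\R}$. By uniqueness of solutions,
\begin{equation}\label{eq:rest}
 \text{a trajectory that meets a zero of the field is constant.}
\end{equation}
A {\bf shape function} $J$ is a real function on a family of subsets of $D$.
Its {\bf Eulerian semi-derivative} at a member $M$ of the family is
\[
 dJ(M)(X):=\lim_{t\searrow0}\frac{J(\Phi_t(M))-J(M)}{t},
\]
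provided the quotient is defined for small $t>0$ and converges.

\begin{defin}\label{def:diff}
We call $J$ {\bf shape differentiable on $C^k$-fields} at $M$ if $dJ(M)(X)$
exists for all $X\in C^k_c(D,\R^d)$, is linear in $X$, and for each compact
$K\subset D$ satisfies
\begin{equation}\label{eq:order}
 |dJ(M)(X)|\le C_K\|X\|_{C^k}\qquad\text{whenever }\supp X\subset K.
\end{equation}
\end{defin}

\begin{rem}\label{rem:hyp}
The hypothesis of \cite[Theorem~5.5]{Sturm} is that $J$ is shape
differentiable with $dJ(M)$ of order $k$. Both the conclusion and the proof
there treat the Eulerian semi-derivative as a continuous linear functional on
$C^k_c(D,\R^d)$, and Definition~\ref{def:diff} spells this out. The
derivative does have to exist in $C^k$-directions. With $C^\infty$-directions
only, the statement is false; see Subsection~\ref{sec:example}.
\end{rem}

\section{Flows along an adapted frame}\label{sec:flows}

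Given a chart $(U,\varphi)$ of $M$, apply the Gram--Schmidt process to
$\tau_1,\dots,\tau_d$. This yields an orthonormal frame
$n_1,\dots,n_d\in C^k(U,\R^d)$ in which $n_j$ is a combination of
$\tau_1,\dots,\tau_j$. Since $\nabla\varphi_i\cdot\tau_l=\delta_{il}$, we have
\begin{equation}\label{eq:triangular}
 \nabla\varphi_i\cdot n_j=0\quad\text{on all of $U$, for } i>j.
\end{equation}
By the definitions of $\nu$ and $X^\bot$,
\begin{equation}\label{eq:frame}
 \nu=-n_m\ \text{ on }U\cap\partial M,\qquad
 X^\bot=\sum_{j>m}(X\cdot n_j)\,n_j\ \text{ on }U\cap M.
\end{equation}
In particular $\nu$ is of class $C^k$, and so is $X^\bot$ if $X$ is.

\begin{lem}\label{lem:flow}
Let $Y\in C^k_c(D,\R^d)$ be of one of the following kinds:
\begin{itemize}
\item[(a)] $Y=a\,n_j$, where $j<m$ and $a\in C^k_c(U)$;
\item[(b)] $Y=a\,n_m$, where $a\in C^k_c(U)$ vanishes on $U\cap\partial M$;
\item[(c)] $Y=0$ on $M$.
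\end{itemize}
Then the flow of $Y$ satisfies $\Phi_t(M)=M$ for all $t$. Hence
$dJ(M)(Y)=0$.
\end{lem}

\begin{proof}
As $\Phi_{-t}=\Phi_t^{-1}$, it suffices to show that a trajectory starting in
$M$ lies in $M$ for all $t\in\R$. In case (c) this follows from
\eqref{eq:rest}. In cases (a) and (b), a non-constant trajectory lies in $U$
by \eqref{eq:rest}, and $\varphi_{m+1},\dots,\varphi_d$ remain zero along it
by \eqref{eq:triangular}. So it can leave $M$ only if $\varphi_m$ becomes
negative. In case (a), $\varphi_m$ is constant by \eqref{eq:triangular}. In
case (b), $\varphi_m$ never vanishes, since the trajectory would then meet
$\partial M$, where $Y=0$.
\end{proof}

\section{Structure theorem for submanifolds}\label{sec:main}

\subsection{Extension of coefficients}

We only have to extend scalar functions, and only within a single chart.

\begin{lem}\label{lem:ext}
Let $(U,\varphi)$ be a chart, let $\chi\in C^\infty_c(U)$, and let $S$ be $M$
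or $\partial M$. There is a linear map $E_S:C^k(U\cap S)\to C^k_c(U)$ with
\[
 E_Sf=\chi f\quad\text{on }U\cap S.
\]
It is continuous for the $C^k$-norm on $C^k_c(U)$, and all $E_Sf$ are
supported in one compact subset of $U$.
\end{lem}

\begin{proof}
Write points of $\R^d$ as $(y,s,z)\in\R^{m-1}\times\R\times\R^{d-m}$.
Extended by zero, $b:=(\chi f)\circ\varphi^{-1}$ is a $C^k$-function $b(y,s)$
on $H$, or $b(y)$ on $\partial H$, supported in $\varphi(\supp\chi)$. If
$S=\partial M$, put $\tilde b(y,s,z):=b(y)$. If $S=M$, solve the Vandermonde
system $\sum_{i=1}^{k+1}c_i(-i)^r=1$, $r=0,\dots,k$, and put
\[
 \tilde b(y,s,z):=
 \begin{cases}
  b(y,s), & s\ge0,\\
  \sum_{i=1}^{k+1}c_i\,b(y,-is), & s<0.
 \end{cases}
\]
By the choice of the $c_i$, the derivatives of the two branches up to order
$k$ agree at $s=0$. In both cases $\tilde b\in C^k(\R^d)$ and
$\|\tilde b\|_{C^k}\le C\|b\|_{C^k}$. Now fix $\eta\in C^\infty_c(U)$ with
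$\eta=1$ on $\supp\chi$ and set $E_Sf:=\eta\,(\tilde b\circ\varphi)$.
\end{proof}

\subsection{The structure theorem}

\begin{thm}[Sturm]\label{thm:main}
Let $k\ge1$, and let $M$ be a compact $m$-dimensional $C^{k+1}$-submanifold,
with or without boundary, contained in an open set $D\subset\R^d$. Let $J$ be
shape differentiable on $C^k$-fields at $M$. Then there are continuous linear
functionals $h:C^k(M,\R^d)\to\R$ and $g:C^k(\partial M)\to\R$ with
\begin{equation}\label{eq:main}
 dJ(M)(X)=h(X^\bot)+g(X|_{\partial M}\cdot\nu)
 \qquad\text{for all }X\in C^k_c(D,\R^d).
\end{equation}
\end{thm}

\begin{proof}
Write $L:=dJ(M)$. Choose finitely many smooth functions $\chi_i$, each with
compact support in a chart, whose sum is $1$ on $M$. By
Lemma~\ref{lem:flow}(c), $L(X)=\sum_iL(\chi_iX)$. It therefore suffices to
represent $X\mapsto L(\chi X)$ in the form \eqref{eq:main} for one chart
$(U,\varphi)$ and one $\chi\in C^\infty_c(U)$. With restriction to $U$
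understood, define
\[
 h(v):=\sum_{j>m}L\bigl(E_M(v\cdot n_j)\,n_j\bigr),\qquad
 g(f):=-L\bigl((E_{\partial M}f)\,n_m\bigr).
\]
These functionals are linear and continuous by Lemma~\ref{lem:ext} and
\eqref{eq:order}. Expanding $\chi X=\sum_j\chi\,(X\cdot n_j)\,n_j$ gives
\[
 L(\chi X)-h(X^\bot)-g(X|_{\partial M}\cdot\nu)=\sum_{j=1}^dL(a_jn_j),
\]
where the coefficients $a_j\in C^k_c(U)$ are
\[
 a_j:=
 \begin{cases}
  \chi\,X\cdot n_j, & j<m,\\
  \chi\,X\cdot n_m+E_{\partial M}(X\cdot\nu), & j=m,\\
  \chi\,X\cdot n_j-E_M(X^\bot\cdot n_j), & j>m.
 \end{cases}
\]
By \eqref{eq:frame}, $a_m$ vanishes on $U\cap\partial M$, and $a_j$ vanishes
on $U\cap M$ for $j>m$. The three lines are thus cases (a), (b) and (c) of
Lemma~\ref{lem:flow}, and every term $L(a_jn_j)$ is zero.
\end{proof}

\begin{rem}
The proof does not need $D$ to be bounded, or $k$ to be the least integer for
which \eqref{eq:order} holds. If, in the setting of the theorem,
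\eqref{eq:order} holds with the $C^r$-norm for some $0\le r<k$, then $h$ and
$g$ are bounded in the $C^r$-norm, because the maps $E_S$ are. For $r=0$ they
are therefore given by measures.
\end{rem}

The two special cases noted in \cite[Corollaries~5.6 and~5.7]{Sturm} follow
at once.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, we have
$dJ(M)(X)=h(X^\bot)$ if $\partial M=\emptyset$, and
$dJ(M)(X)=g(X|_{\partial M}\cdot\nu)$ if $m=d$.
\end{cor}

\section{Application to shape functions}\label{sec:appl}

\subsection{Shape functions on cracked sets}

As in \cite[Section~6.1]{Sturm}, a function of a cracked set can be viewed as
a function of the crack.

\begin{cor}
Let $M\subset D$ be a compact $C^{k+1}$-submanifold of dimension $m<d$, and
let $J$ be shape differentiable on $C^k$-fields at $\Omega:=D\setminus M$.
Then $dJ(\Omega)$ has the form of the right-hand side of \eqref{eq:main}. If
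$M$ is an arc with end points $A$ and $B$, there are $\alpha,\beta\in\R$ such
that, for all $X\in C^k_c(D,\R^d)$,
\[
 dJ(\Omega)(X)=h(X^\bot)+\alpha\,(X\cdot\nu)(A)+\beta\,(X\cdot\nu)(B).
\]
\end{cor}

\begin{proof}
The bijection $\Phi_t$ fixes every point outside $D$, so
$\Phi_t(\Omega)=D\setminus\Phi_t(M)$. Apply Theorem~\ref{thm:main} to
$M'\mapsto J(D\setminus M')$. For an arc, $g$ is a linear form on the
functions on $\{A,B\}$.
\end{proof}

\subsection{Smooth directions do not suffice}\label{sec:example}

We finally justify the last sentence of Remark~\ref{rem:hyp}. Let $k=1$, let
$D\subset\R^2$ be the open disc of radius $2$ about the origin, and let $M$
be the graph of $u(s)=|s|^{5/2}$ over $[-1,1]$. This arc is of class $C^2$,
and the origin is its only point near which it is not of class $C^\infty$.
Each image $M'$ of $M$ under a $C^\infty$-diffeomorphism of $D$ therefore has
exactly one such point $q$. Whenever the tangent of $M'$ at $q$ is not
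vertical, let $J(M')$ be the first coordinate of $q$ plus the slope of this
tangent. For $X\in C^\infty_c(D,\R^2)$ with flow
$\Phi_t=(\Phi_t^1,\Phi_t^2)$ and small $t$,
\[
 J(\Phi_t(M))=\Phi^1_t(0)+
 \frac{\partial_1\Phi^2_t(0)}{\partial_1\Phi^1_t(0)},
 \qquad\text{so}\qquad
 dJ(M)(X)=X_1(0)+\partial_1X_2(0).
\]
This is a distribution of order one.

Suppose that \eqref{eq:main} held for all smooth $X$, with $h$ and $g$ linear
and $C^1$-continuous. By mollification we would get
\[
 X_1(0)+\partial_1X_2(0)=h(X^\bot)+g(X|_{\partial M}\cdot\nu)
 \qquad\text{for all }X\in C^1_c(D,\R^2).
\]
Take $X(x)=\eta(x)\,(1,u'(x_1))$, where $\eta\in C^\infty_c(D)$ equals $1$
near the origin and $0$ on $\partial M$. The left-hand side is $1+u''(0)=1$.
The right-hand side is $0$, because $X$ is tangent to $M$ and vanishes on
$\partial M$. This is a contradiction.

\end{document}
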